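# A tower law for the number of atoms of Parisi measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how low the temperature of a mixed $p$-spin model, with Ising spins and no external field, can be when its Parisi measure is supported on at most $k+1$ points. Let $\xi$ be the covariance function, with the temperature included, and suppose that the mean degree $\xi'(1)/\xi(1)$ is at most $d$. For $k=1$, Auffinger and Chen proved that $\xi(1)=O(d\,4^d)$. We show that the supremum of $\xi(1)$ is a tower of exactly $k$ exponentials with $(\log 4+o(1))d$ on top, as $d\to\infty$, uniformly in $k\ge1$. The lower bound comes from polynomial mixtures that depend on $k$ and $d$. For fixed large $d$, the smallest support among such models with $\xi(1)\ge\beta^2$ therefore has $\log^*\beta+O(1)$ points. If the $\alpha$-th power mean of the degree is bounded by a large constant instead, the tower occurs precisely for $1\le\alpha<2$. The supremum is infinite for $0<\alpha<1$ and at most exponential in $k$ for $\alpha\ge2$.

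## 1 Introduction and main results

A mean field spin glass with Ising spins acquires more and more levels of replica symmetry breaking as it is cooled. Auffinger and Chen [2] gave an explicit criterion that excludes one-step symmetry breaking and involves only two numbers attached to the model. In this paper we find how much can be deduced from those two numbers.

We begin with the model. A *mixture* is a nonzero function
$$\xi(u)=\sum_{p\ge2}\beta_p^2u^p,\qquad \sum_{p\ge 2}2^p\beta_p^2<\infty .$$
The mixed $p$-spin Hamiltonian without external field is the centered Gaussian process $H_N$ on $\{-1,+1\}^N$ with covariance
$$\mathbb E H_N(\sigma)H_N(\sigma')=N\xi\Big(\frac1N\sum_{i\le N}\sigma_i\sigma_i'\Big).$$
The temperature is absorbed into $\xi$, and we regard $\sqrt{\xi(1)}$ as the inverse temperature. The numbers $\beta_p^2/\xi(1)$ form a probability distribution on the degrees, with power means
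$$d_\alpha(\xi)=\Big(\frac1{\xi(1)}\sum_{p\ge2}p^\alpha\beta_p^2\Big)^{1/\alpha},\qquad\alpha>0 .$$
These do not depend on the temperature. We call $d_1(\xi)=\xi'(1)/\xi(1)$ the *mean degree*.

By the Parisi formula [11, 13], the limiting free energy is the minimum of a functional $\mathcal P$, recalled in Section 2, over probability measures on $[0,1]$. The minimizer is unique [3]. It is called the Parisi measure and is denoted by $\mu_P$. The model is $k$RSB if $\operatorname{supp}\mu_P$ has exactly $k+1$ points, and FRSB if this support contains an interval.

Let us review what is known. Theorem 3 of [2] can be written as
$$\xi(1)>\tfrac19\,d\,4^{d+5},\quad d=d_1(\xi)\qquad\Longrightarrow\qquad|\operatorname{supp}\mu_P|\ge3. \tag{1}$$
It was offered as a first step toward the prediction that FRSB holds at low temperature. Auffinger, Chen and Zeng [4] then proved that, for each fixed $\xi$, the size of the support for $\beta^2\xi$ tends to infinity with $\beta$. Their argument passes through zero temperature and gives no rate. Recently, Lopatto [10] established FRSB in the whole low temperature phase of the Sherrington–Kirkpatrick model, and Zhou [14] confirmed Gardner's phase diagram [7] for the pure $p$-spin models.

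In the other direction, Aronow and Lopatto [1] constructed $k$RSB mixtures for every $k$. They add monomials of sufficiently large degree one at a time, and their theorem controls neither the mean degree nor the temperature.

Write $\exp_0(x)=x$ and $\exp_{k+1}(x)=e^{\exp_k(x)}$. Our first result gives a criterion of the form (1) for every number of atoms.

**Theorem 1.** *Let $k\ge0$ and $d\ge2$. If $d_1(\xi)\le d$ and*
$$\xi(1)>\exp_k\big(d\log4+7\sqrt d\,\big),$$
*then $\operatorname{supp}\mu_P$ has more than $k+1$ points.*

Each new atom costs one more exponential. Our main result shows that this loss is unavoidable: neither the height of the tower nor the constant $\log 4$ can be reduced.

**Theorem 2.** *There is an absolute constant $d_0$ such that, for all $d\ge d_0$ and $k\ge1$, some even polynomial mixture $\xi$ with at most $2k$ terms is $k$RSB and satisfies*
$$d_1(\xi)\le d,\qquad \xi(1)\ge\exp_k\big(d\log4-8\log d\big).$$

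For $k=1$, this says that (1) is optimal up to a power of $d$. Letting $k\to\infty$, it says that no temperature is low enough to force FRSB, or even an infinite support, for all mixtures of mean degree at most $d_0$. The mixture in Theorem 2 changes with $k$, so there is no conflict with the prediction of FRSB for a fixed model.

For $x\ge1$, let $\log^*x$ be the least $n\ge0$ with $\exp_n(1)\ge x$.

**Corollary 1.** *Let $\beta\ge d\ge d_0$. Among mixtures with $d_1(\xi)\le d$ and $\xi(1)\ge\beta^2$, the least value of $|\operatorname{supp}\mu_P|$ lies between $\log^*\beta-\log^*d$ and $\log^*\beta-\log^*d+3$.*

One may ask whether another moment of the degree gives a better criterion. Set
$$\Lambda_k(\alpha,d)=\sup\big\{\xi(1):\ d_\alpha(\xi)\le d,\ |\operatorname{supp}\mu_P|\le k+1\big\}.$$
The behavior of this quantity changes at $\alpha=1$ and at $\alpha=2$.

**Theorem 3.** *There are constants $d_0(\alpha)$ and an absolute constant $c>0$ such that the following hold for all $k\ge1$.*

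*(i) If $0<\alpha<1$ and $d\ge d_0(\alpha)$, then $\Lambda_k(\alpha,d)=\infty$.*

*(ii) If $1\le\alpha<2$ and $d\ge d_0(\alpha)$, then $\exp_k\big(c(2-\alpha)d\big)\le\Lambda_k(\alpha,d)\le\exp_k(2d)$.*

*(iii) If $\alpha\ge2$ and $d\ge2$, then $\Lambda_k(\alpha,d)\le\exp(9k+5d^2)$.*

Part (iii) shows that the range of $\alpha$ in (ii) cannot be extended to $2$. We do not claim that the bound in (iii) is itself optimal.

The tower arises as follows. Suppose that the distribution function of $\mu_P$ has a plateau of height $m$, across which $\xi'$ increases by $\tau$. Over this plateau, the probability that the local field is near zero falls by about $e^{-m^2\tau/2}$. Stability then allows the next plateau to be higher by a factor of about $e^{m^2\tau/2}$, and the new height enters the next exponent.

The proof of Theorem 1 applies the two ingredients of (1), an energy bound and the stability condition, at every atom. The examples use widely separated degrees. This idea comes from Talagrand's spherical examples [12], is also the basis of [1], and parallels the generalized random energy model [6]. Unlike [1], we choose the Parisi measure first and then obtain the mixture from a linear system. This gives estimates that are uniform in $k$.

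Section 2 collects properties of the Parisi PDE for atomic measures. Section 3 constructs the mixtures, and Section 4 proves the theorems. The Appendix contains the proof of the main estimates.

## 2 The Parisi PDE for atomic measures

For a probability measure $\mu$ on $[0,1]$, let $\Phi_\mu$ solve
$$\partial_u\Phi_\mu=-\frac{\xi''(u)}2\Big(\partial_x^2\Phi_\mu+\mu([0,u])(\partial_x\Phi_\mu)^2\Big),\qquad\Phi_\mu(x,1)=\log\cosh x .$$
The Parisi functional is
$$\mathcal P(\mu)=\log2+\Phi_\mu(0,0)-\frac12\int_0^1u\,\xi''(u)\mu([0,u])\,du.$$

The time change $t=\xi'(u)$ removes $\xi$ from the PDE, so we can set up the equation before choosing a mixture. A *scheme of depth $k\ge0$* consists of numbers
$$0=m_0<m_1<\dots<m_{k+1}=1,\qquad0=t_0<t_1<\dots<t_k<t_{k+1}=\infty .$$
Put $m(t)=m_j$ on $[t_{j-1},t_j)$, and for $1\le j\le k$ define
$$\tau_j=t_j-t_{j-1},\qquad D_j=m_j^2\tau_j,\qquad r_j=m_{j+1}/m_j .$$
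Any numbers $D_j>0$ and $r_j>1$ determine a unique scheme.

Let $g_t$ be the centered Gaussian density of variance $t$, with $g_0=\delta_0$. Define $\Phi(x,t)=\log(2\cosh x)$ for $t\ge t_k$ and, recursively,
$$e^{m_j\Phi(\cdot,t)}=e^{-m_j^2(t_j-t)/2}\,g_{t_j-t}*e^{m_j\Phi(\cdot,t_j)},\qquad t_{j-1}\le t\le t_j,\quad j\le k. \tag{2}$$
The function $\Phi$ is even and smooth in $x$. Primes on $\Phi$ denote $x$-derivatives, which are bounded and continuous [2]. Let $B$ be a standard Brownian motion and set
$$dX_t=m(t)\Phi'(X_t,t)\,dt+dB_t,\qquad X_0=0,\qquad\Gamma(t)=\mathbb E\,\Phi'(X_t,t)^2 .$$
On $[t_{j-1},t_j]$, for $j\le k+1$, the process $X$ is a Doob transform of $B$. Its transition density from $(x',t')$ to $(x,t)$ is
$$g_{t-t'}(x-x')\exp\Big(m_j\Phi(x,t)-m_j\Phi(x',t')-\tfrac12m_j^2(t-t')\Big). \tag{3}$$
By Itô's formula, $\Phi'(X_t,t)$ is a martingale and $\Gamma'(t)=\mathbb E\,\Phi''(X_t,t)^2$. We write
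$$y(t)=1-\Gamma(t),\qquad y_j=y(t_j),$$
so that $y_0=1$.

Now let $\xi$ be a mixture and let $\mu$ have support $0=q_0<q_1<\dots<q_k$. The scheme of $(\xi,\mu)$ is given by $t_j=\xi'(q_j)$ and $m_{j+1}=\mu([0,q_j])$. For this scheme, $\Phi_\mu(x,u)-\Phi(x,\xi'(u))$ does not depend on $x$. We use three known facts.

**(F1)** The origin belongs to $\operatorname{supp}\mu_P$ [2, Theorem 1]. Hence every finitely supported Parisi measure has a scheme.

**(F2)** One has $\int(\xi(1)-\xi(q))\,d\mu_P(q)\le\sqrt{2\xi(1)\log2}$ [2, Section 4.3].

**(F3)** A measure $\mu$ as above equals $\mu_P$ if and only if every $q_j$ maximizes
$$G(u)=\int_0^u\xi''(v)\big(\Gamma(\xi'(v))-v\big)\,dv$$
over $[0,1]$. In that case $\Gamma(t_j)=q_j$ and $\xi''(q_j)\Gamma'(t_j)\le1$ for all $j$. See [8, Proposition 1.1], and also [5] and [2, Theorem 5].

The first proposition holds for every scheme. Shape properties like (i) and (iii) also appear in [10].

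**Proposition 1.** *For $1\le j\le k+1$ and $t\in[t_{j-1},t_j]$,*

*(i) $|\Phi'|<1$ and $\Phi''\ge m_j(1-\Phi'^2)$;*

*(ii) $e^{m_j|x|}\le e^{m_j\Phi(x,t)}\le2\cosh(m_jx)$.*

*For $1\le j\le k$, the density $\rho_j$ of $X_{t_j}$ has the following properties:*

*(iii) $\rho_j\,e^{-m_j\Phi(\cdot,t_j)}$ is even and log-concave;*

*(iv) $\rho_j(x)\ge\frac12g_{t_j}(x)\exp\big(-\frac12m_j^2t_j-m_j\sqrt{t_j}\big)$ whenever $|x|\le\sqrt{t_j}$.*

*Proof.* In terms of $\psi=e^{m_j\Phi}$, parts (i) and (ii) read
$$|\psi'|<m_j\psi,\qquad\psi''\ge m_j^2\psi,\qquad e^{\pm m_jx}\le\psi\le2\cosh(m_jx).$$
These hold for $j=k+1$ and are preserved by (2). As statements about $\Phi$, they become weaker when $m_j$ decreases. Backward induction gives (i) and (ii).

The function in (iii) is a multiple of $g_{t_1}$ if $j=1$. For $j>1$, by (3), it is a multiple of $g_{\tau_j}*(\rho_{j-1}e^{-m_j\Phi(\cdot,t_{j-1})})$. Since $\Phi$ is convex, $m_j>m_{j-1}$, and convolution preserves log-concavity, (iii) follows by induction.

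For (iv), put $\Psi_i=\Phi(\cdot,t_i)+\frac12\int_{t_i}^{t_j}m(t)\,dt$ for $i\le j$. Multiplying the densities (3) and summing by parts gives $\rho_j(x)=g_{t_j}(x)\,\mathbb E[e^W\mid B_{t_j}=x]$, where
$$W=m_j\Phi(B_{t_j},t_j)-\sum_{i=0}^{j-1}(m_{i+1}-m_i)\Psi_i(B_{t_i}).$$
By (2), $\Psi_{i-1}=m_i^{-1}\log(g_{\tau_i}*e^{m_i\Psi_i})$. By Jensen's inequality, the right side can only increase if $m_i$ is replaced by $m_j$. Together with (ii), this yields
$$e^{m_j\Psi_i(x)}\le \big(g_{t_j-t_i}*e^{m_j\Phi(\cdot,t_j)}\big)(x)\le2e^{m_j^2t_j/2+m_j|x|}.$$
As $\Phi\ge0$, we obtain
$$W\ge-\log2-\tfrac12m_j^2t_j-\sum_{i<j}(m_{i+1}-m_i)|B_{t_i}|.$$
Given $B_{t_j}=x$ with $x^2\le t_j$, the second moment of $B_{t_i}$ is at most $t_i\le t_j$. Another use of Jensen's inequality proves (iv). ∎

From now on, $C$ and $c$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. These constants never depend on $k$, on $j$ or on the scheme. Set
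$$\kappa_j=m_{j+1}^2y_j\quad(0\le j\le k),\qquad A_j=\int_{t_{j-1}}^{t_j}(y(t)-y_j)\,dt\quad(1\le j\le k).$$
The second proposition describes schemes with long plateaus. It is proved in the Appendix.

**Proposition 2.** *There is an absolute constant $D_*$ with the following property. Suppose that $k\ge1$, and that $D_j\ge D_*$ and $r_j\ge2$ for all $j\le k$. Let $1\le j\le k$ and $t=t_{j-1}+s/m_j^2$ with $0\le s\le D_j$. Then*

*(i) $y(t)\le Cy_{j-1}e^{-s/2}$, and $y(t)\ge cy_{j-1}e^{-s}$ if $s\le D_j/2$;*

*(ii) $\Gamma'(t)\le C\kappa_{j-1}\big(e^{-s/2}+r_je^{-D_j/2}\big)$;*

*(iii) $\kappa_j/\kappa_{j-1}\asymp r_jD_j^{-1/2}e^{-D_j/2}$;*

*(iv) $m_j^2A_j\asymp y_{j-1}$, and $|m_1^2A_1-\log4|\le CD_1e^{-D_1/2}$.*

*Moreover, for $t\ge t_k$, both $y(t)$ and $\Gamma'(t)$ are at most $C\kappa_ke^{-(t-t_k)/2}$.*

## 3 Mixtures with a prescribed Parisi measure

The following proposition realizes schemes in which $r_j$ is nearly as large as $e^{D_j/2}$.

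**Proposition 3.** *There is an absolute constant $L$ with the following property. Consider a scheme of depth $k\ge1$ such that*
$$D_1\ge L,\qquad D_{j+1}\ge D_j^2\quad(j<k),\qquad r_j=D_j^{-3}e^{D_j/2}\quad(j\le k).$$
*Then there are even integers $p_j\asymp D_j/y_{j-1}$ and numbers $a_j,b_j\in[\frac14,1]$ for which the mixture*
$$\xi(u)=\sum_{j=1}^k\tau_j\Big(a_j\frac{u^{p_j}}{p_j}+b_j\frac{u^{4p_j}}{4p_j}\Big) \tag{4}$$
*is $k$RSB and satisfies*
$$\xi(1)\ge A_1\ge m_1^{-2}\ge r_k^2,\qquad\xi'(1)\le t_k+1. \tag{5}$$

The proof uses two lemmas, which apply to any scheme satisfying the hypotheses of Proposition 2. For such a scheme, $\Gamma'>0$ and $\Gamma$ maps $[0,\infty)$ onto $[0,1)$. Define
$$I(u)=\int_0^u\Gamma^{-1}(v)\,dv,\qquad q_j=\Gamma(t_j),\qquad J_j=[q_{j-1},q_j],\qquad J_{k+1}=[q_k,1).$$
Then $I$ is twice continuously differentiable, $I'(q_j)=t_j$ and $I(q_1)=A_1$.

The first lemma restates (F3) as an obstacle condition, in the spirit of the spherical theory in [9].

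**Lemma 1.** *If a mixture $\xi$ satisfies $\xi\le I$ on $[0,1)$, with equality at $q_1,\dots,q_k$, then*
$$\mu_P=\sum_{j=0}^k(m_{j+1}-m_j)\delta_{q_j}.$$

*Proof.* Call this measure $\mu$. Tangency gives $\xi'(q_j)=t_j$, so the scheme of $(\xi,\mu)$ is the given one. For $u\in[0,1]$, put $t=\xi'(u)$ and $v=\Gamma(t)$. Then
$$G(u)=\int_0^t\Gamma-\big(tu-\xi(u)\big)=\big(tv-I(v)\big)-\big(tu-\xi(u)\big).$$
Since $I(v)\ge\xi(v)\ge\xi(u)+t(v-u)$, we have $G(u)\le0$. Equality holds at each $q_j$, so (F3) applies. ∎

**Lemma 2.** *Let $j\le k$, $u\in J_j$ and $z=(1-u)/y_{j-1}$. Then*
$$\frac{m_j^2}{y_{j-1}}\int_u^{q_j}(I'-t_{j-1})\le2z\log\frac1z+Cz, \tag{6}$$
$$\kappa_{j-1}I''(u)\ge\frac{c}{\sqrt z+e^{-D_j/4}+r_je^{-D_j/2}}. \tag{7}$$
*On $J_{k+1}$ we have $\kappa_kI''\ge c$.*

*Proof.* Let $t=I'(u)$ and $s=m_j^2(t-t_{j-1})$, so that $z=y(t)/y_{j-1}$ and $I''(u)=1/\Gamma'(t)$. The upper bound in Proposition 2(i) gives $s\le2\log(C/z)$, and integration gives (6). The lower bound there gives $e^{-s/2}\le C\sqrt z+e^{-D_j/4}$. Hence (7) follows from Proposition 2(ii). The last claim follows from the last sentence of that proposition. ∎

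*Proof of Proposition 3.* Throughout, $L$ is taken large in terms of the absolute constants. Let $p_j$ be the least even integer not smaller than $\tau_j/(2A_j)$. By Proposition 2(iv),
$$p_j\asymp D_j/y_{j-1},\qquad \frac{\tau_j}{A_jp_j}=2+O(1/D_j).$$
By Proposition 2(iii), $\kappa_j/\kappa_{j-1}\asymp D_j^{-7/2}$. Thus
$$D_j^{-4}\le\kappa_j/\kappa_{j-1}\le D_j^{-3}. \tag{8}$$

*Step 1: separation of the levels.* Put $f_p(u)=(p-1)u^{p-2}$ and $F_i=\tau_i(f_{p_i}+f_{4p_i})$. Since $\tau_ip_i\asymp D_i^2/\kappa_{i-1}$,
$$\kappa_{i-1}F_i(u)\le CD_i^2\exp\big(-cD_i(1-u)/y_{i-1}\big). \tag{9}$$
Let $u\in J_j$, where $j\le k+1$. If $i<j$, then (8) and (9) give
$$\kappa_{j-1}F_i(u)\le CD_i^2\kappa_i/\kappa_{i-1}\le C/D_i.$$
If $i>j$, then $1-u\ge y_{i-1}$ and $\kappa_{j-1}/\kappa_{i-1}\le(D_1\cdots D_{i-1})^4\le D_i^4$. Hence
$$\kappa_{j-1}F_i(u)\le CD_i^6e^{-cD_i}\le C/D_i.$$
Summing over $i$, we obtain
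$$\kappa_{j-1}\sum_{i\ne j}F_i\le C/D_1\quad\text{on }J_j. \tag{10}$$

*Step 2: the coefficients.* We impose on (4) the $2k$ linear equations
$$\frac1{\tau_j}\int_{J_j}\xi''(u)\,du=1,\qquad\frac1{A_j}\int_{J_j}(q_j-u)\,\xi''(u)\,du=1,\qquad1\le j\le k. \tag{11}$$
Consider the two equations with index $j$. The coefficients of $a_i,b_i$ with $i\ne j$ are nonnegative. By (10), their sums in the two equations are at most
$$\frac C{D_1}\cdot\frac{y_{j-1}}{\kappa_{j-1}\tau_j}\qquad\text{and}\qquad\frac C{D_1}\cdot\frac{y_{j-1}^2}{\kappa_{j-1}A_j},$$
respectively. Both bounds are $O(1/D_1)$.

For $p\in\{p_j,4p_j\}$ we have $py_j\le CD_je^{-D_j/2}$ and $q_{j-1}^{p-1}\le e^{-cD_j}$. Therefore
$$\int_{J_j}f_p=q_j^{p-1}-q_{j-1}^{p-1}=1+O(1/D_j),$$
$$p\int_{J_j}(q_j-u)f_p(u)\,du=q_j^p-q_{j-1}^p-p(q_j-q_{j-1})q_{j-1}^{p-1}=1+O(1/D_j).$$
In the operator norm on $\ell^\infty$, the matrix of (11) is thus within $C/D_1$ of the block diagonal matrix with blocks
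$$\begin{pmatrix}1&1\\2&1/2\end{pmatrix}.$$
A Neumann series gives a solution with $(a_j,b_j)=(\frac13,\frac23)+O(1/D_1)$, uniformly in $j$ and $k$. In particular, $a_j,b_j\in[\frac14,1]$.

Let $\Delta=I-\xi$. The substitution $u=\Gamma(t)$ shows that (11) also holds with $I$ in place of $\xi$. Since $\Delta(0)=\Delta'(0)=0$, Taylor's formula and induction give
$$\Delta(q_j)=\Delta'(q_j)=0,\qquad0\le j\le k. \tag{12}$$

*Step 3: the inequality $\Delta\ge0$.* On $J_{k+1}$, Lemma 2 and (10) show that $\Delta$ is convex, so $\Delta\ge0$ by (12).

Now fix $j\le k$. Write $D=D_j$ and $z=(1-u)/y_{j-1}$. As $u$ ranges over $J_j$, the variable $z$ ranges over $[z_*,1]$, where $z_*=y_j/y_{j-1}\le Ce^{-D/2}$. By (7), (9) and (10),
$$\kappa_{j-1}\Delta''(u)\ge\frac c{\sqrt z+D^{-3}}-CD^2e^{-cDz}-\frac C{D_1}.$$
The right side is positive when $z\ge D^{-1/2}$ and when $z\le D^{-6}$. Each of these two ranges contains an endpoint of $J_j$, so (12) gives $\Delta\ge0$ on both.

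It remains to treat $D^{-6}\le z\le D^{-1/2}$. By (12),
$$\Delta(u)=\int_u^{q_j}\big(\xi'-\xi'(q_{j-1})\big)-\int_u^{q_j}(I'-t_{j-1}).$$
The first integrand is nonnegative. At a point $v$ with $1-v\le y_{j-1}/D$, we have $p_j(1-v)\le C$ and $v\ge\frac12$. There the integrand is at least
$$\tfrac14\tau_j\big(v^{p_j-1}-q_{j-1}^{p_j-1}\big)\ge c\tau_j.$$
Using (6) for the second integral, we get
$$\frac{m_j^2\Delta(u)}{y_{j-1}}\ge cD\big(\min(z,1/D)-z_*\big)-Cz\log D .$$
In the present range, $z_*\le\frac12\min(z,1/D)$ and $\min(Dz,1)\ge z\sqrt D$. The right side is therefore at least $z(c\sqrt D-C\log D)>0$.

Lemma 1 now shows that $\xi$ is $k$RSB. We have $\xi(1)\ge\xi(q_1)=A_1$, and $A_1\ge m_1^{-2}$ by Proposition 2(iv), since $\log4>1$. Also $m_1^{-1}=r_1\cdots r_k\ge r_k$. Finally, (10) gives $\xi''\le1/\kappa_k=1/y_k$ on $J_{k+1}$, so $\xi'(1)\le t_k+1$. ∎

## 4 Proofs of Theorems 1, 2 and 3

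We first record a consequence of (F2). If $\mu_P$ has a scheme of depth $k$, then
$$m_{j+1}\big(\xi(1)-\xi(q_j)\big)\le\sqrt{2\xi(1)\log2},\qquad 0\le j\le k.$$
Taking $j=0$ gives
$$m_1^2\,\xi(1)\le\log4. \tag{13}$$
If $\xi(q_j)\le\xi(1)/2$, the same bound gives $m_{j+1}^2\xi(1)\le8\log2$. Since $\xi''\ge\xi'\ge2\xi$ on $[0,1]$, every $0\le j\le k$ satisfies
$$m_{j+1}^2\,\xi(1)\le6\qquad\text{or}\qquad\xi''(q_j)\ge t_j\ge\xi(1). \tag{14}$$

### 4.1 Proof of Theorem 1

Since $\exp_k(x)$ increases with $k$, it suffices to bound $\xi(1)$ when $\mu_P$ has a scheme of depth exactly $k$. We claim that
$$m_{j+1}\sqrt{t_j}\le8\exp\big(\tfrac12m_j^2t_j+m_j\sqrt{t_j}\big),\qquad1\le j\le k. \tag{15}$$
We may assume that $a=1/m_{j+1}$ is at most $\sqrt{t_j}$, as otherwise (15) is trivial. Proposition 1(i), with index $j+1$, gives $\Phi'(a,t_j)\ge\tanh1$. By the Cauchy–Schwarz inequality,
$$\int_{-a}^a\Phi''(x,t_j)^2\,dx\ge2m_{j+1}\tanh^21 .$$
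Combining this with (F3), the bound $t_j\le\xi''(q_j)$ and Proposition 1(iv), we get
$$1\ge t_j\Gamma'(t_j)\ge\frac{\tanh^21}{\sqrt{2\pi e}}\;m_{j+1}\sqrt{t_j}\,\exp\big(-\tfrac12m_j^2t_j-m_j\sqrt{t_j}\big).$$
The numerical factor exceeds $1/8$, which proves (15).

Put $x_j=m_j^2\xi'(1)$. By (13), $x_1\le d\log4$. By (15), in either case of (14),
$$x_{j+1}\le64\,d\exp\big(x_j+2\sqrt{x_j}\big),\qquad1\le j\le k.$$
Let $E_j=x_j+2\sqrt{x_j}+\log(200d)$. Then
$$E_{j+1}\le2x_{j+1}+1+\log(200d)\le200\,d\exp\big(x_j+2\sqrt{x_j}\big)=e^{E_j}.$$
Hence $\xi(1)\le x_{k+1}\le\exp_k(E_1)$. For $d\ge2$ we have $2\sqrt{d\log4}+\log(200d)\le7\sqrt d$, so $E_1\le d\log4+7\sqrt d$. ∎

### 4.2 Proofs of Theorem 2 and Corollary 1

Apply Proposition 3 with
$$D_1=d\log4-3,\qquad D_{j+1}=r_j^2=D_j^{-6}e^{D_j}.$$
Its hypotheses hold when $d_0$ is large. We use the same recursion to define an auxiliary number $D_{k+1}$.

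With this choice, $\tau_{j+1}=m_j^{-2}$ for $j<k$. Hence (5) gives
$$\xi'(1)\le\tau_1+\sum_{j=1}^km_j^{-2}\le(D_1+2)\,m_1^{-2}.$$
By (5) and Proposition 2(iv),
$$d_1(\xi)\le\frac{D_1+2}{\log4-CD_1e^{-D_1/2}}\le\frac{D_1+3}{\log4}=d .$$
Next put $E_j=D_j-7\log D_j$. Then
$$E_{j+1}\ge D_{j+1}/2\ge D_{j+1}/D_j=e^{E_j}.$$
Thus $\xi(1)\ge r_k^2=D_{k+1}\ge\exp_k(E_1)$. For large $d$ we have $E_1\ge d\log4-8\log d$, and Theorem 2 follows.

For the corollary, enlarge $d_0$ so that $d\le d\log4-8\log d$ and $d\log4+7\sqrt d\le e^d$. Suppose that a mixture in the stated class has $n<\infty$ support points. Theorem 1 with $k=n-1$ gives $\beta\le\exp_n(d)$, so $\log^*\beta\le n+\log^*d$.

Conversely, take $k=\log^*\beta-\log^*d+2$. Then $\log^*\exp_k(d)>\log^*e^\beta$, so $\exp_k(d)>e^\beta\ge\beta^2$. Theorem 2 provides a mixture in the class with $k+1$ support points. ∎

### 4.3 Proof of Theorem 3

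**Part (i).** It suffices to treat $k=1$. Take the scheme with $D_1=D$ and $r_1=e^{D/4}$, where $D\to\infty$. Let $n=\lceil e^{D/20}\rceil$, and let $\ell\ge100$ be a large absolute integer, fixed before $D$. We look for a mixture of the form $\xi=m_1^{-2}\eta$, with
$$\eta(u)=au^\ell+b\sum_{p=\ell}^n\frac{u^p}{p^2}.$$
Choose $a,b$ so that $\eta(q_1)=m_1^2A_1$ and $\eta'(q_1)/D=1$. Since $ny_1\to0$, this linear system converges to
$$a+b\sum_{p\ge\ell}p^{-2}=\log4,\qquad b/20=1.$$
For large $D$ it therefore has a solution with $a\in[1,2]$ and $b\in[12,21]$. The function $\Delta=I-\xi$ has double zeros at $0$ and $q_1$. We check that $\Delta\ge0$, writing $z=1-u$ and recalling that $\kappa_0=m_1^2$.

If $z\ge\ell^{-1/2}$, then $m_1^2I''\ge c$ by (7), whereas
$$\eta''\le(2\ell^2+21\sqrt\ell)(1-\ell^{-1/2})^{\ell-2}.$$
For large $\ell$, the function $\Delta$ is convex, hence nonnegative, on this range.

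If $z\le n^{-3}$, then $m_1^2I''\ge cn^{3/2}$. This follows from (7) on $J_1$, and from Lemma 2 and $\kappa_1/\kappa_0\le Ce^{-D/4}$ on $J_2$. Since $\eta''\le2\ell^2+21n$, the function $\Delta$ is convex on this range. The range contains $q_1$, so $\Delta\ge0$ there.

Finally, let $n^{-3}\le z\le\ell^{-1/2}$. We use $1-u^p\ge\frac12\min(1,pz)$ and keep only the terms of the sum with $p\le z^{-1/3}$. This gives
$$\eta(1)-\eta(u)\ge\tfrac12z\sqrt\ell+6z\sum_{\ell\le p\le z^{-1/3}}\frac1p\ge\tfrac12z\sqrt\ell+2z\log\frac1z-6z\log\ell .$$
Also $\eta(1)-\eta(q_1)\le\eta'(1)y_1\le CDe^{-D/2}\le z$. By (6),
$$m_1^2\Delta(u)=\eta(q_1)-\eta(u)-m_1^2\int_u^{q_1}I'\ge z\big(\tfrac12\sqrt\ell-6\log\ell-C\big)>0 .$$

By Lemma 1, $\xi$ is 1RSB. Since $\eta(1)\ge1$, we have $\xi(1)\ge e^{D/2}\to\infty$, while
$$d_\alpha(\xi)^\alpha\le2\ell^\alpha+21\sum_{p\ge2}p^{\alpha-2}.$$
For $\alpha<1$ the right side is finite and independent of $D$. This proves (i).

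**Part (ii).** The upper bound follows from Theorem 1, since $d_1\le d_\alpha$ and $d$ is large.

For the lower bound, put $\delta=(2-\alpha)/3$. Apply Proposition 3 with $D_{j+1}=e^{\delta D_j}$ and with $D_1$ large in terms of $\alpha$. By (8), $y_{j-1}/y_j\le r_j^2D_j^4$. Hence, for $j<k$,
$$\frac{p_{j+1}}{p_j}\le D_{j+1}e^{D_j},\qquad\frac{\tau_{j+1}}{\tau_j}\le D_{j+1}D_j^6e^{-D_j}.$$
It follows that
$$\frac{\tau_{j+1}p_{j+1}^{\alpha-1}}{\tau_jp_j^{\alpha-1}}\le D_{j+1}^2D_j^6e^{-(2-\alpha)D_j}=D_j^6e^{-\delta D_j}\le\frac12 .$$
Since $p_1\le CD_1$, and $\tau_1\le D_1\xi(1)$ by (5), we get
$$\sum_pp^\alpha\beta_p^2\le5\sum_{j=1}^k\tau_jp_j^{\alpha-1}\le10\,\tau_1p_1^{\alpha-1}\le CD_1^\alpha\,\xi(1).$$
Thus $d_\alpha(\xi)\le C_0D_1$ for an absolute constant $C_0$, and we take $D_1=d/C_0$. The numbers $E_j=\delta D_j/2$ satisfy $E_{j+1}=\frac\delta2e^{2E_j}\ge e^{E_j}$. Therefore
$$\xi(1)\ge r_k^2\ge e^{E_k}\ge\exp_k\big(\delta d/(2C_0)\big).$$

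**Part (iii).** Since $d_2\le d_\alpha$, we may take $\alpha=2$. We may also assume that $\mu_P$ has a scheme of depth exactly $k$ and that $\xi(1)>6$. By (F3), $y_j=1-q_j$. We prove three estimates for $1\le j\le k$.

The first is
$$m_{j+1}^2\,y_j\,\xi''(q_j)\le3. \tag{16}$$
It rests on an integration by parts, similar to those used at the largest atom in [10, 14]. At time $t_j$, write $m=m_{j+1}$ and $V=1-\Phi'^2$. By Proposition 1(iii), $\rho_je^{-m\Phi}$ is even and nonincreasing on $[0,\infty)$. The function $e^{m\Phi}\Phi'V$ is odd, and it is nonnegative on $[0,\infty)$. Integrating by parts,
$$0\le\int\rho_je^{-m\Phi}\big(e^{m\Phi}\Phi'V\big)'dx=\int\rho_j\big(mV(1-V)+\Phi''(3V-2)\big)dx .$$
Since $mV\le\Phi''$, the last bracket is at most $3\Phi''^2/m-mV$. So $m^2y_j\le3\Gamma'(t_j)$, and (F3) gives (16).

The second concerns $e_j=\mathbb E\,\Phi''(X_{t_j},t_j)$. On $[t_{i-1},t_i]$, with $\psi=e^{m_i\Phi}$, we have
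$$\Phi''-m_i(1-\Phi'^2)=\frac{\psi''-m_i^2\psi}{m_i\psi}.$$
By (2) and (3), this quantity has constant expectation along $X$. Thus $e_{i-1}-e_i=m_i(q_i-q_{i-1})$. Since $e_k=y_k$, we obtain $e_j=\int_{q_j}^1\mu_P([0,u])\,du$. For $u\ge q_j$, applying (16) at the last atom not exceeding $u$ gives $\mu_P([0,u])^2(1-u)\le3/\xi''(q_j)$. Therefore
$$e_j^2\le12\,y_j/\xi''(q_j). \tag{17}$$

The third bounds the gap between consecutive atoms. Let $\varphi$ be the density of $X_{t_j}$ given $X_{t_{j-1}}=x'$. By (3),
$$\varphi(x+v)\le\varphi(x)\,e^{m_jv-v^2/(2\tau_j)},\qquad x\ge x',\ v\ge0.$$
So $\int_x^\infty\varphi\le K\varphi(x)$ for $x\ge x'$, where $K=\sqrt{2\pi\tau_j}\,e^{D_j/2}$. In the same way, $\int_{-\infty}^x\varphi\le K\varphi(x)$ for $x\le x'$. The function $f=\Phi'(\cdot,t_j)$ is increasing and bounded by $1$ in absolute value. By Fubini's theorem,
$$\operatorname{Var}_\varphi(f)\le2\int|f-f(x')|\,\varphi\le2K\int f'\varphi .$$
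Averaging over $x'$ and using the martingale property gives $q_j-q_{j-1}\le2Ke_j$. We square this inequality and use (17) and $\tau_j\le\xi''(q_j)(q_j-q_{j-1})$. The result is $q_j-q_{j-1}\le96\pi e^{D_j}y_j$, and hence
$$y_{j-1}\le e^{6+D_j}y_j. \tag{18}$$

We now combine these estimates. Since $\xi(1)>6$, the second alternative in (14) holds for $j=k$. Let $i$ be the first index for which it holds. Then $i\ge1$ and $m_i^2\xi(1)\le6$, so
$$\sum_{j\le i}D_j\le m_i^2t_i\le6\xi'(1)/\xi(1).$$
For $j>i$, (16) gives
$$D_j\le m_j^2y_{j-1}\xi''(q_j)\le3R_j,\qquad R_j=\xi''(q_j)/\xi''(q_{j-1})\ge1.$$
Moreover,
$$\sum_{j>i}R_j\le k+\prod_{j>i}R_j\le k+\xi''(1)/\xi(1).$$
As $6p+3p(p-1)\le\frac92p^2$ for $p\ge2$, we conclude that $\sum_{j\le k}D_j\le3k+\frac92d^2$.

Finally, $y_k\le3/\xi(1)$ by (14) and (16). Multiplying the inequalities (18) yields
$$\xi(1)\le3/y_k\le3\exp\big(9k+\tfrac92d^2\big)\le\exp(9k+5d^2).\qquad∎$$

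## Appendix

We prove Proposition 2. Fix $1\le j\le k+1$ and write $m=m_j$, $D=D_j$ and $r=r_j$. For $t=t_{j-1}+s/m^2$, put
$$\sigma=D-s,\qquad\psi_s(x)=\tfrac12e^{m\Phi(x/m,\,t)},\qquad Y_s=mX_t .$$
When $j=k+1$, we set $D=\sigma=\infty$. In that case $\psi_s=\cosh$ and $r$ is not used. By Proposition 1,
$$\tfrac12e^{|x|}\le\psi_s\le\cosh x,\qquad|\psi_s'|\le\psi_s,\qquad w_s:=\psi_s''-\psi_s\ge0. \tag{19}$$
With $h_s=\psi_s-\psi_s'^2/\psi_s$, we have
$$1-\Phi'(x/m,t)^2=\frac{h_s(x)}{\psi_s(x)},\qquad\frac{\Phi''(x/m,t)}m=\frac{h_s(x)+w_s(x)}{\psi_s(x)}. \tag{20}$$

The first lemma shows that the solution forgets the later levels exponentially fast.

**Lemma 3.** *We have $0\le h_s\le2e^{-|x|}$, $\int w_s\le1$ and $|h_s-\operatorname{sech}|\le Ce^{-\sigma/2}$. If $\sigma\ge1$, then $h_s+w_s\le\frac52$. If $j\le k$, then $h_s+w_s\le7r\psi_s$ for all $s\in[0,D]$.*

*Proof.* The function $e^x(\psi_s-\psi_s')$ has derivative $-e^xw_s\le0$. By (19), its limit at $-\infty$ is at most $1$. Thus $0\le\psi_s-\psi_s'\le e^{-x}$ and, by symmetry, $0\le\psi_s+\psi_s'\le e^x$. It follows that $0\le h_s\le1/\psi_s\le2e^{-|x|}$.

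Let $v_s=\cosh-\psi_s$. Then $0\le v_s\le\frac12e^{-|x|}$ and $w_s=v_s-v_s''$. Testing against smooth cutoffs gives $\int w_s=\int v_s\le1$.

If $j=k+1$, both $v_s$ and $w_s$ vanish. Otherwise, (2) gives
$$v_s=e^{-\sigma/2}g_\sigma*v_D,\qquad w_s=e^{-\sigma/2}g_\sigma*w_D.$$
For $\sigma\ge1$, both $g_\sigma$ and $|g_\sigma'|$ are at most $\frac12$. Hence $v_s$, $|v_s'|$ and $w_s$ are at most $\frac12e^{-\sigma/2}$, and in particular $h_s+w_s\le\frac52$.

The map $(a,b)\mapsto a-b^2/a$ has partial derivatives bounded by $2$ on the convex set $\{a>0,\ |b|\le a\}$. So $|h_s-\operatorname{sech}|\le2e^{-\sigma/2}$ for $\sigma\ge1$. For $\sigma<1$, the required bound follows from $0\le h_s\le2$.

Finally, let $j\le k$. Apply the bound $h_0+w_0\le\frac52$ at level $j+1$. With (19) and (20), it gives $\Phi''(\cdot,t_j)\le5m_{j+1}$. At level $j$ this implies $w_D\le5r\psi_D$, and convolution gives $w_s\le5r\psi_s$. Since $h_s\le4\psi_s\le2r\psi_s$, the last claim follows. ∎

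We turn to the law of $X$. Define
$$Z_j=\mathbb E\,\frac1{\psi_0(Y_0)},\qquad\nu_j(dx)=\frac{\mathbb P(Y_0\in dx)}{Z_j\psi_0(x)}.$$
Then $\nu_j$ is a symmetric probability measure. By (3), the law of $Y_s$ is $Z_je^{-s/2}\psi_s\cdot(\nu_j*g_s)$. Hence (20) gives
$$y(t)=Z_je^{-s/2}\int h_s\,d(\nu_j*g_s), \tag{21}$$
$$\Gamma'(t)=m^2Z_je^{-s/2}\int\frac{(h_s+w_s)^2}{\psi_s}\,d(\nu_j*g_s). \tag{22}$$

The next lemma is the reason that constants do not accumulate from level to level.

**Lemma 4.** *For $j\le k+1$ we have $\int x^2\,d\nu_j\le C$. For $j\le k$ we have*
$$Z_{j+1}/Z_j\asymp r_j^{-1}D_j^{-1/2}e^{-D_j/2}.$$

*Proof.* Clearly $\nu_1=\delta_0$. Let $j\le k$ and $\phi=\nu_j*g_D$. By Proposition 1(iii), $\phi(x)\le\phi(0)$. By the symmetry of $\nu_j$,
$$\phi(x)=e^{-x^2/(2D)}\int\cosh(xx'/D)\,g_D(x')\,\nu_j(dx')\ge e^{-x^2/(2D)}\phi(0).$$
Put $b=Z_je^{-D/2}\phi(0)$. By (19), the density of $Y_D$ is at most $be^{|x|}$ everywhere and at least $b/4$ on $[-1,1]$.

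The variable $Y_0$ of level $j+1$ equals $rY_D$. We use (19) at that level, together with $r\ge2$. The density of $Z_{j+1}\nu_{j+1}$ is then at most $2(b/r)e^{-|x|/2}$ everywhere and at least $cb/r$ on $[-1,1]$. Therefore
$$Z_{j+1}\asymp b/r,\qquad\int x^2\,d\nu_{j+1}\le C.$$
This argument used no moment bound on $\nu_j$, so the same $C$ works at every level. Jensen's inequality now gives $\phi(0)=\int g_D\,d\nu_j\asymp D^{-1/2}$, which proves the second claim. ∎

*Proof of Proposition 2.* By Lemma 4, Jensen's inequality and $\operatorname{sech}x\ge e^{-|x|}$,
$$\int\operatorname{sech}\,d(\nu_j*g_s)\ge e^{-\sqrt{C+s}}\ge ce^{-s/4}.$$
If $s\le D/2$, then $e^{-\sigma/2}\le e^{-D/8}e^{-s/4}$. For large $D_*$, Lemma 3 and (21) therefore give $y(t)\ge cZ_je^{-s}$ on this range. They also give $y(t)\le2Z_je^{-s/2}$ for all $s$. Taking $s=0$, we find
$$y_{j-1}\asymp Z_j,\qquad 1\le j\le k+1.$$
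This proves (i). Since $\kappa_j/\kappa_{j-1}=r_j^2y_j/y_{j-1}$, Lemma 4 gives (iii).

If $\sigma\ge1$, the integrand in (22) is at most an absolute constant, so $\Gamma'(t)\le C\kappa_{j-1}e^{-s/2}$. If $\sigma<1$, the integrand is at most $7r(h_s+w_s)$, whose Lebesgue integral is at most $35r$. In this case $s\ge1$, so $\nu_j*g_s$ has density at most $1$. Hence $\Gamma'(t)\le C\kappa_{j-1}re^{-D/2}$, and (ii) follows. The case $j=k+1$ of these bounds is the last sentence of the proposition.

Integrating (i), and using $Dy_j\le CDe^{-D/2}y_{j-1}$, gives $m_j^2A_j\asymp y_{j-1}$.

Finally, let $j=1$. Then $\nu_1=\delta_0$ and $Z_1=1/\psi_0(0)=1/h_0(0)=1+O(e^{-D/2})$. By (21) and Lemma 3,
$$y(t)=e^{-s/2}\int g_s\operatorname{sech}+O(e^{-D/2}),\qquad0\le s\le D .$$
Since $\int_0^\infty e^{-s/2}g_s(x)\,ds=e^{-|x|}$, we conclude that
$$m_1^2A_1=\int_{\mathbb R}\frac{e^{-|x|}}{\cosh x}\,dx+O(De^{-D/2})=\log4+O(De^{-D/2}).$$
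This proves (iv). ∎

## References

[1] P. M. Aronow and P. Lopatto, Replica symmetry breaking at arbitrary depth, arXiv:2609.05317 (2026).

[2] A. Auffinger and W.-K. Chen, On properties of Parisi measures, *Probab. Theory Related Fields* 161 (2015); arXiv:1303.3573.

[3] A. Auffinger and W.-K. Chen, The Parisi formula has a unique minimizer, *Comm. Math. Phys.* 335 (2015).

[4] A. Auffinger, W.-K. Chen and Q. Zeng, The SK model is infinite step replica symmetry breaking at zero temperature, *Comm. Pure Appl. Math.* 73 (2020); arXiv:1703.06872.

[5] W.-K. Chen, Variational representations for the Parisi functional and the two-dimensional Guerra–Talagrand bound, *Ann. Probab.* 45 (2017).

[6] B. Derrida, A generalization of the random energy model which includes correlations between energies, *J. Physique Lett.* 46 (1985).

[7] E. Gardner, Spin glasses with $p$-spin interactions, *Nuclear Phys. B* 257 (1985).

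[8] A. Jagannath and I. Tobasco, Some properties of the phase diagram for mixed $p$-spin glasses, *Probab. Theory Related Fields* 167 (2017); arXiv:1504.02731.

[9] A. Jagannath and I. Tobasco, Bounding the complexity of replica symmetry breaking for spherical spin glasses, arXiv:1607.02134 (2016).

[10] P. Lopatto, Full replica symmetry breaking in the Sherrington–Kirkpatrick model, arXiv:2607.11756 (2026).

[11] D. Panchenko, The Parisi formula for mixed $p$-spin models, *Ann. Probab.* 42 (2014).

[12] M. Talagrand, Multiple levels of symmetry breaking, *Probab. Theory Related Fields* 117 (2000).

[13] M. Talagrand, The Parisi formula, *Ann. of Math.* 163 (2006).

[14] Y. Zhou, On the Gardner transition in the Ising pure $p$-spin glass II, arXiv:2608.06523 (2026).
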